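# Global Alpha-Divergence Minimization over Gaussians for Arbitrary Targets from a Single Posterior Draw

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the globally best Gaussian approximation in alpha-divergence can be computed for an arbitrary target, given evaluations of its unnormalized density and a single draw from it. No smoothness, tail or log-concavity assumption is made. If the best Gaussian is at Rényi divergence $D_\star$, our algorithm returns an $\varepsilon$-optimal one with probability arbitrarily close to $e^{-D_\star}$. For bounded $D_\star$, its cost is polynomial in $1/\varepsilon$ and in the dimension, and the degree in the dimension does not depend on $D_\star$. The success probability is optimal. The cost is doubly exponential in $D_\star$, which is unavoidable with one draw. With a dimension-free number of draws, the same method finds a near-optimal mixture of $k$ Gaussians, at a cost whose degree in the dimension depends neither on $k$ nor on the accuracy.

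## 1 INTRODUCTION

**Motivations.** Alpha-divergences interest the Variational Inference (VI) community largely because of how they treat complicated, multimodal targets. On such targets the objective can have many local optima. [Daudel et al., 2023] introduced a monotonic moment-matching algorithm for this objective. [Bertholom et al., 2026] proved that, under a Morse condition and a suitable random initialization, it converges geometrically to a local optimum. Their theory does not say which optimum is reached, and their experiments rely on hundreds of restarts of a Sample Average Approximation of the algorithm.

This raises the question of how many restarts, and of what kind, guarantee the global optimum. For Gaussians in dimension $d$, covering the parameter space takes $e^{\Omega(d^2)}$ points. We show that about $e^{D_\star}$ restarts suffice in every dimension, provided each one starts from a posterior draw.

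**General setting.** Let $p$ be an unnormalized density on $\mathbb R^d$, let $Z=\int p$ and $\bar p=p/Z$, and fix $\alpha\in(0,1)$. For a probability density $q$, define

$$\ell_\alpha(q)=\int q^\alpha\bar p^{\,1-\alpha},\qquad D_\alpha(q)=-\frac{\ln \ell_\alpha(q)}{1-\alpha}.$$

We seek a Gaussian that maximizes $\ell_\alpha$, or equivalently minimizes the Rényi divergence $D_\alpha$. The minimal value is denoted by $D_\star$.

**Theoretical guarantees.** Theorem 1 solves this problem from one draw. Theorem 2 treats Gaussian mixtures, and also covers total variation. Theorem 3 shows that the draw cannot be dispensed with, and that the success probability and the doubly exponential dependence on $D_\star$ in Theorem 1 cannot be improved. Thus, when some Gaussian is within bounded divergence of the target, the curse of dimensionality lies entirely in finding one typical point.

**Related work.** Global guarantees in VI usually rest on log-concavity [Lambert et al., 2022], or on a well-specified family or the convexity of the forward Kullback-Leibler (KL) objective [Guilmeau et al., 2025].

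Learning theory studies similar questions with draws but no density evaluations. In that model, a mixture of $k$ Gaussians requires about $kd^2$ draws [Ashtiani et al., 2018], and statistical query algorithms have complexity $d^{\Omega(k)}$ [Diakonikolas et al., 2017]. The robust algorithm of [Bakshi et al., 2022] has an exponent that grows with $k$, and it does not attain the optimal error up to an additive $\varepsilon$. Theorem 2 shows that density evaluations remove all three limitations.

For $\alpha=1/2$, our objective resembles a quantum fidelity. [Arulandu et al., 2026] maximize fidelity over Gaussian states given copies of a state. Their global search has an exponent in the dimension that grows with a truncation level.

We borrow several ideas. Keeping a short list of candidates along a chain of subproblems goes back to [Goldreich and Levin, 1989], and [Bakshi et al., 2025] use it for product states. Our chain is the stochastic localization of [Eldan, 2013], run backwards. [Diakonikolas et al., 2024] use queries to compute gradients of a smoothed function and so find relevant directions. Our stopping rule uses Scheffé-type sets [Devroye and Lugosi, 2001] within a potential argument in the spirit of [Trevisan et al., 2009].

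## 2 FRAMEWORK

### 2.1 General setting

The target is any measurable $p:\mathbb R^d\to[0,\infty)$ with $0<Z<\infty$. The constant $Z$ is unknown unless stated otherwise. We identify densities with the measures they define, and write $h(q,q')=\int\sqrt{qq'}$.

An evaluation of $p$, an elementary operation on real numbers, and a standard normal or uniform variate each cost one unit. An eigendecomposition costs the cube of the matrix size. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

### 2.2 Gaussian families

Fix a partition of the coordinates into blocks. Let $\mathcal S$ be the space of block-diagonal symmetric matrices and $\mathsf P$ the orthogonal projection onto it. The variational family $\mathcal Q$ consists of the nondegenerate Gaussians with covariance in $\mathcal S$. The full-covariance and mean-field families are the two extreme cases.

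For $\kappa\ge3$, let $\mathcal Q_\kappa\subset\mathcal Q$ contain the Gaussians whose covariance has spectrum in $[1/\kappa,\kappa]$. Their means are unrestricted. We equip $\mathsf H=\mathbb R^d\times\mathcal S$ with the norm $\|(b,H)\|^2=\|b\|^2+\|H\|_F^2$.

**Closeness.** Let $B\ge2$. We say that $q'$ is *$B$-close* to $q$ if, after the whitening that turns $q$ into $\mathcal N(0,I)$, we have $q'=\mathcal N(\mu,I+\Gamma)$ with

$$\|\mu\|\le B,\qquad\|\Gamma\|_F\le B,\qquad I+\Gamma\succeq I/B.$$

We always whiten with symmetric square roots, which preserves $\mathcal Q$.

### 2.3 Domination

For positive probability densities $q$ and $q_\star$, we say that $q$ *$\varepsilon$-dominates* $q_\star$ if

$$q_\star(\{p>\lambda q\})\le q(\{p>\lambda q\})+\varepsilon\qquad\text{for all }\lambda\ge0. \tag{1}$$

In words, $q_\star$ puts hardly more mass than $q$ on the regions where $q$ falls short of the target. The definition involves neither $Z$ nor $\alpha$. Lemma 2 shows that it makes $q$ almost as good as $q_\star$ in every alpha-divergence of order in $(0,1)$, and in total variation.

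## 3 LOCALIZED ALGORITHM

**Random search.** The first routine explores a neighborhood of given Gaussians, called anchors. Each move follows a moment-matching direction computed under a narrow, randomly centered Gaussian.

---

**Algorithm 1** Search

**Require:** a target $p$, anchors $r_1,\dots,r_k\in\mathcal Q$, mixture weights $w$, $B\ge2$, and $\varepsilon,\delta\in(0,1/2]$.

Set $s=1/(2B)$, $\gamma=\varepsilon/(72B^2)$, $n=\lceil2000B^4d^2/\varepsilon^2\rceil$, $T=\lceil2000kB^4/\varepsilon^2\rceil$ and $\rho=\frac{\varepsilon}{4k}e^{-1040B^5/\varepsilon}$.

Run $\lceil\rho^{-T}\ln(1/\delta)\rceil$ independent walks. Each walk starts from $q_i=r_i$ and repeats the following $T$ times, where $q=\sum_iw_iq_i$.

1. Draw $y'\sim q$ and set $\mathsf A=\{y:p(y)/q(y)>p(y')/q(y')\}$.
2. Draw $i$ uniformly. Whiten $r_i$, and write $q_i=\mathcal N(\mu,\Sigma)$ in these coordinates.
3. Draw $x\sim\mathcal N(0,(1-s)I)$ and $\xi_1,\dots,\xi_n\sim\mathcal N(0,I)$. Compute
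$$\hat g=\frac1n\sum_{l=1}^n\mathbb 1_{\mathsf A}(x+\sqrt s\,\xi_l)\left(\frac{\xi_l}{\sqrt s},\ \frac{\mathsf P(\xi_l\xi_l^\top-I)}{2s}\right).$$
4. Add $\gamma\hat g$ to $(\mu,\Sigma)$. Raise to $1/B$ any eigenvalue of $\Sigma$ below that value.

**Return** all mixtures visited.

---

**Tracking.** The second routine builds anchors from a single point. It views the target through a Gaussian window that starts very narrow and slowly widens.

---

**Algorithm 2** Track

**Require:** a point $y_0$, $M\ge2$, $\delta\in(0,1/2]$, and $\kappa$.

Set $a=\delta/(5M)$, $\beta=a^2/(8M)$, $B=\beta^{-50}$, $\Lambda=2\ln(d\kappa/a)$ and $J=\lceil d^2\Lambda^2/a\rceil$.

For $0\le j\le J$, set $t_j=\frac a{d\kappa}e^{j\Lambda/J}$ and $z_j=y_0+W_{t_j}$, where $W$ is a standard Brownian motion. Define
$$p_j(y)=p(y)\,e^{-\|y-z_j\|^2/(2t_j)},\qquad Z_j=\int p_j,\qquad\bar p_j=p_j/Z_j .$$

Start from $\mathcal L_{-1}=\{\mathcal N(z_0,t_0I)\}$. For $j=0,\dots,J$:

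1. From each anchor in $\mathcal L_{j-1}$, run Search on $p_j$ with $k=1$, radius $B$, accuracy $\beta$ and failure probability $a/(2J+2)$.
2. Score each resulting $q$ by a Monte Carlo estimate of $\mathbb E_q\sqrt{p_j/q}=\sqrt{Z_j}\,h(q,\bar p_j)$. Use enough samples that all errors are at most $\beta\sqrt{Z_j}$, except with probability $a/(2J+2)$.
3. Scan the candidates by decreasing score. Put $q$ in $\mathcal L_j$ if $h(q,r)\le\beta^2/2$ for every $r$ already there. Stop if $|\mathcal L_j|$ reaches $\lceil2/\beta^2\rceil$.

**Return** $\mathcal L_J$.

---

Since $\mathbb E_q[p_j/q]=Z_j$, Chebyshev's inequality gives a sample size for step 2 that does not involve $Z_j$.

**Complete procedure.** We run Track, then run Search from each anchor it returns. We refine each result by the local method of Appendix A.4. Finally, we keep the Gaussian with the largest estimate of $\mathbb E_q[(p/q)^{1-\alpha}]$.

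## 4 CONVERGENCE GUARANTEES

### 4.1 Assumptions

We need one pair of a priori bounds and one design guideline.

**(A1)** We are given $D$ and $\kappa$ such that $D_\star\le D$ and some minimizer $q_\star$ of $D_\alpha$ over $\mathcal Q$ lies in $\mathcal Q_\kappa$. We write $K=1+D$.

**(D1)** The point $y_0$ is drawn from $\bar p$.

Every target satisfies (A1) for some $D$ and $\kappa$, because a minimizer exists. Indeed, by [Bertholom et al., 2026, Theorem 4], the objective of a positive target tends to zero when the Gaussian parameters leave every compact set. This extends to $p$ by bounding it above with a positive integrable function.

### 4.2 Main theorems

**Theorem 1.** *Assume (A1) and (D1), and let $\varepsilon,\delta\in(0,1/2]$. The procedure of Section 3 returns $q\in\mathcal Q$ such that*

$$\mathbb P\big(D_\alpha(q)\le D_\star+\varepsilon\big)\ \ge\ (1-\delta)\,e^{-D_\star}.$$

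*Its cost is at most*

$$\exp\big((e^K/\delta)^C\big)\cdot(d\ln\kappa)^C\cdot\varepsilon^{-CK^4}.$$

We make three remarks.

- Pooling the candidates from $O(e^{D}\ln(1/\delta))$ independent restarts gives success with probability $1-\delta$.
- The draw need not be exact. A total variation error $\zeta$ in its law lowers the success probability by at most $\zeta$.
- If $y_0$ is drawn from any proposal $\nu$ with $\mathrm{KL}(\bar p\|\nu)\le L$, Lemma 1-(iv) gives a success probability of at least $\exp(-2e^{D_\star}(L+\ln2))$. This is again free of the dimension.

Let $\mathcal Q_{\kappa,k}$ be the set of mixtures of $k$ members of $\mathcal Q_\kappa$. The next result does not use (A1).

**Theorem 2.** *Let $k\ge1$ and $\varepsilon\in(0,1/2]$. There is an algorithm that uses at most $(k/\varepsilon)^C$ independent draws from $\bar p$, costs at most $\exp((k/\varepsilon)^C)\,(d\ln\kappa)^C$, and returns a mixture $q$ of $k$ members of $\mathcal Q$ such that, with probability at least $0.9$,*

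$$\ell_\alpha(q)\ge\sup_{\mathcal Q_{\kappa,k}}\ell_\alpha-\varepsilon .$$

*If $Z$ is known, it can instead guarantee $\mathrm{TV}(q,\bar p)\le\inf_{q'\in\mathcal Q_{\kappa,k}}\mathrm{TV}(q',\bar p)+\varepsilon$.*

### 4.3 Proof outline and key insights

The proofs answer three questions.

**(Q1)** How can a ball of dimension up to $d^2$ be searched globally?

**(Q2)** How can one point locate the right ball?

**(Q3)** Why is the cost polynomial in $1/\varepsilon$?

For (Q1), suppose that $q$ does not dominate $q_\star$. Then some level set of $p/q$ tells them apart. The first two derivatives of its smoothed indicator are bounded in $\mathsf H$, uniformly in $d$. They therefore point towards $q_\star$ with a probability that does not depend on $d$.

**Proposition 1.** *Let $q_\star=\sum_iw_iq_{\star i}$, where each $q_{\star i}\in\mathcal Q$ is $B$-close to $r_i$. With probability at least $1-\delta$, the output of Search contains a mixture that $\varepsilon$-dominates $q_\star$. The cost is at most $\exp((kB/\varepsilon)^C)\,d^C\ln(1/\delta)$.*

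For (Q2), the windowed version of any competitor $q_\star$ is essentially known at the start, and it then moves slowly. A martingale argument shows that it keeps a constant overlap with the windowed target. Only boundedly many nearly orthogonal Gaussians can have such an overlap, so a short list never loses it. Define

$$\mathsf G_M(q_\star)=\{y:\ 1/M\le\bar p(y)/q_\star(y)\le M\}.$$

**Proposition 2.** *Under (D1), for every $q_\star\in\mathcal Q_\kappa$,*

$$\mathbb P\big(y_0\in\mathsf G_M(q_\star)\text{ and }q_\star\text{ is not }B\text{-close to any member of }\mathcal L_J\big)\le\delta .$$

*Both $B$ and $|\mathcal L_J|$ are at most $(M/\delta)^C$, and Track costs at most $\exp((M/\delta)^C)(d\ln\kappa)^C$.*

The answer to (Q3) is a property of the landscape that holds for every target.

**Proposition 3.** *At any critical point $q\in\mathcal Q$ of $\ell_\alpha$, the Hessian of $\ell_\alpha$ has at most $C(1+D_\alpha(q))^4$ nonnegative eigenvalues.*

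A quantitative version of this bound reduces the final refinement to a grid search in $CK^4$ directions and a concave problem in the others.

### 4.4 Optimality

Say that an algorithm *succeeds* if it returns $q\in\mathcal Q$ with $D_\alpha(q)\le D_\star+1$. The following bounds allow randomization, adaptive evaluations and unlimited computation.

**Theorem 3.**

*(i) Fix $D>0$ and an integer $n_0\ge0$, and let $d\to\infty$. For any algorithm using $n_0$ draws and at most $e^{d/10}$ evaluations, there is a target with $D_\star=D+o(1)$ and $\kappa=O(1)$ on which it succeeds with probability at most $1-(1-e^{-D})^{n_0}+o(1)$.*

*(ii) Let $\mathcal Q$ be the full-covariance family. For every large $D$ there are $d,\kappa\le e^{CD}$ with the following property. Any algorithm using one draw and at most $\exp(e^{cD})$ evaluations succeeds with probability less than $e^{-D}/2$ on some target satisfying (A1).*

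## 5 PRACTICAL CONSIDERATIONS

These are complexity results. The dimension-free constants are very large, and we make no claim about empirical performance. The KL objectives at $\alpha=0$ and $\alpha=1$ are not covered, since sets of arbitrarily small mass can govern them. We do not know whether additional draws can make the cost singly exponential in $D$, or whether the exponent of $1/\varepsilon$ must grow with $D$.

## References

[Arulandu et al., 2026] Arulandu, A., Chen, S., Chen, Z., Li, J., and Ma, E. Finding Gaussian structure in bosonic states. arXiv:2610.06810.

[Ashtiani et al., 2018] Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. *NeurIPS*.

[Bakshi et al., 2022] Bakshi, A., Diakonikolas, I., Jia, H., Kane, D., Kothari, P., and Vempala, S. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*.

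[Bakshi et al., 2025] Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., and Tang, E. Learning the closest product state. *STOC*.

[Bertholom et al., 2026] Bertholom, F., Roueff, F., and Douc, R. Sample average approximation for alpha-divergence variational inference with exponential convergence guarantees. *AISTATS*.

[Carbery and Wright, 2001] Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248.

[Daudel et al., 2023] Daudel, K., Douc, R., and Roueff, F. Monotonic alpha-divergence minimisation for variational inference. *JMLR*, 24(62):1–76.

[Devroye and Lugosi, 2001] Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer.

[Diakonikolas et al., 2017] Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

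[Diakonikolas et al., 2024] Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., and Zarifis, N. Agnostically learning multi-index models with queries. *FOCS*.

[Eldan, 2013] Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569.

[Goldreich and Levin, 1989] Goldreich, O. and Levin, L. A hard-core predicate for all one-way functions. *STOC*.

[Guilmeau et al., 2025] Guilmeau, T., Chouzenoux, E., and Elvira, V. Regularized Rényi divergence minimization through Bregman proximal gradient algorithms. *JMLR*, 26(157):1–56.

[Janson, 1997] Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press.

[Lambert et al., 2022] Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. Variational inference via Wasserstein gradient flows. *NeurIPS*.

[Trevisan et al., 2009] Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

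[von Bahr and Esseen, 1965] von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303.

## A PROOFS

### A.1 Preliminary technical lemmas

We use the following published facts. In the first two, $P$ is a polynomial of degree at most $j$ in a Gaussian vector, with $\|P\|_2=1$.

- **(F1)** For $r\ge2$, $\|P\|_r\le(r-1)^{j/2}$. Moreover, $\mathbb P(|P|>t)\le C_j\exp(-c_jt^{2/j})$ [Janson, 1997, Chapters 5 and 6].
- **(F2)** If $j=2$, then $\mathbb P(|P|\le t)\le C\sqrt t$ [Carbery and Wright, 2001].
- **(F3)** For independent centered variables and $1\le r\le2$, $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$ [von Bahr and Esseen, 1965].

For probability densities $f$ and $g$, Hölder's inequality gives

$$\int_{\mathsf A}f^\alpha g^{1-\alpha}\le f(\mathsf A)^\alpha g(\mathsf A)^{1-\alpha},\qquad\int f^\alpha g^{1-\alpha}\le h(f,g)^{2\min(\alpha,1-\alpha)}. \tag{2}$$

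We also have $h(f,g)^2/2\le\int\min(f,g)\le h(f,g)$.

**Lemma 1.** *Let $q,q',q''$ be Gaussians.*

*(i) If $h(q,q')\ge\tau$, then $q'$ is $10\tau^{-5}$-close to $q$.*

*(ii) If $q''$ is $B$-close to $q'$ and $q'$ is $B$-close to $q$, then $q''$ is $2B^2$-close to $q$.*

*(iii) If $q'$ is $B$-close to $q$, then $\mathrm{KL}(q'\|q)\le B^3$.*

*(iv) For any probability measures, $\nu'(\mathsf A)\ge t$ implies $\nu(\mathsf A)\ge\exp(-(\mathrm{KL}(\nu'\|\nu)+\ln2)/t)$.*

*Proof.* Take $q=\mathcal N(0,I)$ and $q'=\mathcal N(\mu,\Sigma)$, where $\Sigma=I+\Gamma$ has eigenvalues $\lambda_i$.

(i) We have
$$-\ln h(q,q')=\tfrac14\mu^\top(I+\Sigma)^{-1}\mu+\tfrac12\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
All terms are nonnegative, so $\lambda_i\in[\tau^4/4,4/\tau^4]$. Since $\ln\frac{1+\lambda}{2\sqrt\lambda}\ge\frac12\big(\frac{\lambda-1}{\lambda+1}\big)^2$, both $\|\Gamma\|_F^2$ and $\|\mu\|^2$ are at most $100\,\tau^{-8}\ln(1/\tau)$.

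(ii) Write $q''=\mathcal N(\mu+\Sigma^{1/2}\mu',\ \Sigma+\Sigma^{1/2}\Gamma'\Sigma^{1/2})$ and use $\|\Sigma\|_{\rm op}\le1+B$.

(iii) We have $2\,\mathrm{KL}(q'\|q)=\|\mu\|^2+\sum_i(\lambda_i-1-\ln\lambda_i)$, and $\lambda-1-\ln\lambda\le(\lambda-1)^2/\lambda$.

(iv) By data processing, $\mathrm{KL}(\nu'\|\nu)\ge\nu'(\mathsf A)\ln(1/\nu(\mathsf A))-\ln2$. □

For $\lambda>0$, define $O_\lambda(q)=\int\min(\bar p,\lambda q)$. Note that $O_1(q)=1-\mathrm{TV}(q,\bar p)$.

**Lemma 2.**

*(i) If $q$ $\varepsilon$-dominates $q_\star$, then $O_\lambda(q)\ge O_\lambda(q_\star)-\lambda\varepsilon$ for all $\lambda$.*

*(ii) If in addition $O_1(q_\star)\ge4\varepsilon$, then $h(q,\bar p)\ge3\varepsilon$ and $h(q,q_\star)\ge2\varepsilon^2$.*

*(iii) If $O_\lambda(q)\ge O_\lambda(q_\star)-(1+\lambda)\varepsilon$ for all $\lambda$, then $\ell_\alpha(q)\ge\ell_\alpha(q_\star)-\varepsilon^\alpha-\varepsilon^{1-\alpha}$.*

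*Proof.* (i) With $\mathsf A=\{\bar p>\lambda q\}$, we have $O_\lambda(q_\star)\le\lambda q_\star(\mathsf A)+\bar p(\mathsf A^c)\le O_\lambda(q)+\lambda\varepsilon$.

(ii) The first bound follows from (i) with $\lambda=1$. For the second, take $\mathsf A=\{\bar p>q/\varepsilon\}$. Then $q(\mathsf A)\le\varepsilon$, so $q_\star(\mathsf A)\le2\varepsilon$. Hence $4\varepsilon\le O_1(q_\star)\le2\varepsilon+\varepsilon^{-1}\int\min(q,q_\star)$.

(iii) For $x,y\ge0$,
$$x^{1-\alpha}y^\alpha=\alpha(1-\alpha)\int_0^\infty\min(x,\lambda y)\,\lambda^{-1-\alpha}\,\mathrm d\lambda .$$
Since $O_\lambda\le\min(1,\lambda)$, the hypothesis gives $O_\lambda(q_\star)-O_\lambda(q)\le\min(\varepsilon,\lambda)+\min(1,\lambda\varepsilon)$. Integrate this against $\alpha(1-\alpha)\lambda^{-1-\alpha}$. □

**Lemma 3.** *Let $q$ be a positive probability density and $f=(\bar p/q)^{1-\alpha}$. For any function $P$, the average of $fP$ over $n$ independent draws from $q$ estimates $\mathbb E_q[fP]$ with mean absolute error at most $4n^{-\alpha/2}\|P\|_{L^{2/\alpha}(q)}$.*

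*Proof.* Let $1/r=1-\alpha/2$. Since $\mathbb E_qf^{1/(1-\alpha)}=1$, Hölder's inequality gives $\|fP\|_r\le\|P\|_{2/\alpha}$. Apply (F3). □

The algorithm computes these averages with $p$ in place of $\bar p$. The resulting factor $Z^{1-\alpha}$ cancels in ratios and does not affect comparisons.

### A.2 Random search

*Proof of Proposition 1.* In the coordinates that whiten $r_i$, let $\Delta_i\in\mathsf H$ be the mean and covariance of $q_{\star i}$ minus those of $q_i$. Initially $\|\Delta_i\|^2\le2B^2$. Call an iteration *useful* if it lowers $\|\Delta_i\|^2$, for the chosen $i$, by at least $\varepsilon^2/(576B^2)$. The $T$ iterations of a walk cannot all be useful.

Suppose that all iterations so far were useful and that the current $q$ violates (1). We show that the next iteration is useful with conditional probability at least $\rho$. Each walk then visits a dominating mixture with probability at least $\rho^T$, which proves the proposition. The cost bound follows from the values of the parameters.

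**Step 1: a distinguishing set.** Let $V=p/q$, let $\Phi$ be its distribution function under $q$, and let $\lambda_0$ violate (1). Then $\Phi(\lambda_0)>\varepsilon$. Since $q(\Phi(V)<t)\le t$ for all $t\ge0$, the event
$$V(y')\le\lambda_0,\qquad\Phi(V(y'))\ge\Phi(\lambda_0)-\varepsilon/2$$
has probability at least $\varepsilon/2$. On this event, $\mathsf A\supset\{V>\lambda_0\}$ and $q(\mathsf A)\le q(V>\lambda_0)+\varepsilon/2$. Thus $q_\star(\mathsf A)-q(\mathsf A)\ge\varepsilon/2$. With further probability at least $1/k$, the chosen index satisfies
$$q_{\star i}(\mathsf A)-q_i(\mathsf A)\ge\varepsilon/2. \tag{3}$$
Write $\Delta=\Delta_i$, so that $\|\Delta\|\le2B$.

**Step 2: a bounded direction.** For standard normal $\xi$, let $F(x)=\mathbb P(x+\sqrt s\,\xi\in\mathsf A)$. The conditional mean of $\hat g$ given $x$ is
$$g(x)=\big(\nabla F(x),\ \tfrac12\mathsf P\nabla^2F(x)\big).$$
For a unit vector $(b,H)\in\mathsf H$, the Cauchy-Schwarz inequality gives
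$$\langle g(x),(b,H)\rangle^2\le\mathbb E\Big(\frac{b^\top\xi}{\sqrt s}+\frac{\xi^\top H\xi-\operatorname{tr}H}{2s}\Big)^2=\frac{\|b\|^2}s+\frac{\|H\|_F^2}{2s^2}\le4B^2 .$$
Hence $\|g(x)\|\le2B$ for every $x$.

**Step 3: correlation with $\Delta$.** For $u\in[0,1]$, let $(\mu_u,\Sigma_u)=(\mu,\Sigma)+u\Delta$. Then $\|\mu_u\|\le3B$, $\|\Sigma_u-I\|_F\le3B$ and $\Sigma_u\succeq2sI$. Let $X_u\sim\mathcal N(\mu_u,\Sigma_u-sI)$.

The mass of $\mathsf A$ under $\mathcal N(\mu_u,\Sigma_u)$ is $\mathbb EF(X_u)$. By Gaussian integration by parts, its derivative in $u$ is $\mathbb E\langle g(X_u),\Delta\rangle$. By (3), this derivative is at least $\varepsilon/2$ for some $u$. Since $\langle g,\Delta\rangle\le4B^2$, for this $u$ we have
$$\mathbb P\big(\langle g(X_u),\Delta\rangle\ge\varepsilon/4\big)\ge\varepsilon/(16B^2).$$
The law of $X_u$ is $4B$-close to $\mathcal N(0,(1-s)I)$, which is the law of $x$. By Lemma 1-(iii) and (iv), $\langle g(x),\Delta\rangle\ge\varepsilon/4$ with probability at least $\exp(-1040B^5/\varepsilon)$.

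**Step 4: progress.** Given $x$,
$$\mathbb E\|\hat g-g(x)\|^2\le\frac{2Bd+B^2d(d+1)}n\le\frac{3B^2d^2}{n}.$$
So $\|\hat g-g(x)\|\le\varepsilon/(16B)$ with probability at least $1/2$. In that case $\langle\hat g,\Delta\rangle\ge\varepsilon/8$ and $\|\hat g\|\le3B$, which gives
$$\|\Delta-\gamma\hat g\|^2\le\|\Delta\|^2-\frac{\gamma\varepsilon}4+9B^2\gamma^2=\|\Delta\|^2-\frac{\varepsilon^2}{576B^2}.$$
Raising the small eigenvalues is the projection onto the convex set $\{\Sigma\in\mathcal S:\Sigma\succeq I/B\}$. This set contains the covariance of $q_{\star i}$, so the distance does not increase. The probabilities in Steps 1, 3 and 4 multiply to $\rho$. □

### A.3 Tracking

*Proof of Proposition 2.* Write $\mathsf G=\mathsf G_M(q_\star)$ and $q_\star=\mathcal N(\mu_\star,\Sigma_\star)$. For $0\le j\le J$, let $q_{\star,j}\in\mathcal Q$ be proportional to $q_\star(y)e^{-\|y-z_j\|^2/(2t_j)}$. Its covariance is $C_j=(\Sigma_\star^{-1}+I/t_j)^{-1}$. Set $q_{\star,-1}=\mathcal N(z_0,t_0I)$ and $q_{\star,J+1}=q_\star$, with $C_{J+1}=\Sigma_\star$.

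Let $\mathbb P_\star$ be the law of the experiment in which $y_0\sim q_\star$. Given $\mathcal F_j=\sigma(z_j,\dots,z_J)$, the law of $y_0$ is $\bar p_j$ under $\mathbb P$ and $q_{\star,j}$ under $\mathbb P_\star$. On events contained in $\{y_0\in\mathsf G\}$, we have $\mathbb P\le M\,\mathbb P_\star$.

**Step 1: the competitor moves slowly.** We show that, with $\mathbb P_\star$-probability at least $1-2a$,
$$q_{\star,j+1}\text{ is }2\text{-close to }q_{\star,j}\qquad\text{for }-1\le j\le J. \tag{4}$$

Let $j\ge0$. By the law of total variance, the difference between the two means is a centered Gaussian with covariance $C_{j+1}-C_j$. After whitening $q_{\star,j}$, we therefore have $q_{\star,j+1}=\mathcal N(\mu,I+\Gamma)$ with $\Gamma\succeq0$ and $\mu\sim\mathcal N(0,\Gamma)$.

For $j<J$, we have $\Gamma\preceq(e^{\Lambda/J}-1)I\preceq(2\Lambda/J)I$. Thus $\|\Gamma\|_F\le2$ and $\mathbb E_\star\|\mu\|^4\le12d^2\Lambda^2/J^2$. The probability that $\|\mu\|>2$ for some such $j$ is at most $d^2\Lambda^2/J\le a$.

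For $j=J$, we have $\Gamma\preceq(\kappa/t_J)I=(a/d)I$, so $\mathbb P_\star(\|\mu\|>2)\le a/4$.

For $j=-1$, the whitened covariance $(I+t_0\Sigma_\star^{-1})^{-1}$ has spectrum in $[1-a/d,1]$. The whitened mean is $\sqrt{t_0}(\Sigma_\star+t_0I)^{-1}(\mu_\star-z_0)$. Its expected squared norm is at most $dt_0\kappa=a$, which contributes another $a/4$. This proves (4).

**Step 2: the overlap persists.** Let $E_j\in\mathcal F_j$ be the event that $j$ is the largest index with $\bar p_j(\mathsf G)<a$. Then
$$\mathbb P(y_0\in\mathsf G,\ E_j)=\mathbb E[\bar p_j(\mathsf G)\mathbb 1_{E_j}]\le a\,\mathbb P(E_j).$$
Summing over $j$ gives $\mathbb P(y_0\in\mathsf G,\ \min_j\bar p_j(\mathsf G)<a)\le a$. The same holds for $q_{\star,j}$ under $\mathbb P_\star$.

Consequently, on $\{y_0\in\mathsf G\}$ and outside an event of $\mathbb P$-probability at most $a+3Ma$, property (4) holds and $\bar p_j(\mathsf G),\,q_{\star,j}(\mathsf G)\ge a$ for $0\le j\le J$.

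On $\mathsf G$, the ratio $\bar p_j/q_{\star,j}$ lies in $[b_j/M,b_jM]$ for some $b_j>0$. Hence $h(\bar p_j,q_{\star,j})$ is at least $\sqrt{b_j/M}\,q_{\star,j}(\mathsf G)$, and also at least $\bar p_j(\mathsf G)/\sqrt{b_jM}$. Multiplying these bounds yields
$$\int\min(\bar p_j,q_{\star,j})\ge\tfrac12h(\bar p_j,q_{\star,j})^2\ge\frac{a^2}{2M}=4\beta. \tag{5}$$

**Step 3: the list keeps the competitor.** Condition on $(y_0,z_0,\dots,z_J)$ satisfying (4) and (5). We prove by induction that $q_{\star,j}$ is $B$-close to a member of $\mathcal L_{j-1}$. For $j=0$, this is (4).

Assume the claim for some $j\le J$. Except with probability $a/(J+1)$, all scores are accurate and, by Proposition 1, some candidate $q$ $\beta$-dominates $q_{\star,j}$ for the target $p_j$. By (5) and Lemma 2-(ii),
$$h(q,\bar p_j)\ge3\beta,\qquad h(q,q_{\star,j})\ge2\beta^2 .$$
Every candidate $r$ ranked no later than $q$ then satisfies $h(r,\bar p_j)\ge\beta$. If $l\ge1$ of them, say $r_1,\dots,r_l$, are kept, the Cauchy-Schwarz inequality gives
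$$(l\beta)^2\le\Big\|\sum_i\sqrt{r_i}\Big\|_{L^2}^2\le l+l(l-1)\beta^2/2 .$$
Thus $l\le2/\beta^2-1$, and the scan reaches $q$. Whether or not $q$ is kept, some $r\in\mathcal L_j$ has $h(q,r)>\beta^2/2$.

Let $B_1=320\beta^{-10}$. By Lemma 1-(i) and (ii), $q_{\star,j}$ is $2B_1^2$-close to $r$. By (4), $q_{\star,j+1}$ is $8B_1^4$-close to $r$. Since $\beta\le1/6400$, we have $8B_1^4\le B$, which completes the induction.

The claim for $j=J+1$ is the desired conclusion. The total failure probability is at most $2a+3Ma\le\delta$. The bounds on size and cost follow from the parameters and Proposition 1. □

### A.4 Local properties of the objective and refinement

Fix $q\in\mathcal Q$ and whiten it. For $\theta\in\mathsf H$, define
$$S(y)=\Big(y,\ \frac{\mathsf P(yy^\top-I)}{\sqrt2}\Big),\qquad Q_\theta=\langle\theta,S\rangle,\qquad q_\theta=q\,e^{Q_\theta-A(\theta)},$$
where $A$ is the log-partition function. Then $\mathbb E_qS=0$ and $\mathrm{Cov}_q(S)=\mathrm{Id}$. The Gaussian integral gives $0\le A(\theta)\le\|\theta\|^2$ for $\|\theta\|\le1/4$.

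Let $\Psi(\theta)=\ln\ell_\alpha(q_\theta)$ and $\pi_\theta\propto q_\theta^\alpha p^{1-\alpha}$. Write $\mathbf m=\mathbb E_{\pi_0}S$ and $\mathbf v=\mathrm{Cov}_{\pi_0}(S)$. Differentiation gives
$$\nabla\Psi(\theta)=\alpha(\mathbb E_{\pi_\theta}S-\mathbb E_{q_\theta}S),\qquad\nabla^2\Psi(0)=\alpha(\alpha\mathbf v-\mathrm{Id}). \tag{6}$$

**Lemma 4.** *Suppose that $\Psi(0)\ge-K$, with $K\ge1$.*

*(i) For $\|\theta\|\le1/8$, we have $\Psi(\theta)\ge-CK$ and $\|\nabla^j\Psi(\theta)\|_{\rm op}\le CK^j$ for $j=1,2,3$.*

*(ii) If $\sigma>0$ and $\|\mathbf m\|\le\sigma/6$, then at most $CK^4/\sigma^2$ eigenvalues of $\mathbf v$ are $1+\sigma$ or larger.*

*Proof.* (i) We have $\mathbb E_q(q_\theta/q)^2\le e^{A(2\theta)}\le2$. By (2) and the Cauchy-Schwarz inequality, for every set $\mathsf A$,
$$\pi_\theta(\mathsf A)\le e^{-\Psi(\theta)}q_\theta(\mathsf A)^\alpha\le e^{-\Psi(\theta)}(2q(\mathsf A))^{\alpha/2}.$$
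Integrating the tail bound in (F1), we obtain for every polynomial $P$ of degree at most $j\le6$
$$\mathbb E_{\pi_\theta}|P|\le C(1-\Psi(\theta))^{j/2}\|P\|_{L^2(q)}. \tag{7}$$
In particular $\|\mathbf m\|\le CK$. Jensen's inequality then gives $\Psi(\theta)\ge\Psi(0)+\alpha\langle\theta,\mathbf m\rangle-\alpha A(\theta)\ge-CK$.

The $j$-th derivative of $\Psi$ in a unit direction $e$ is a linear combination of the $j$-th cumulants of $Q_e$ under $\pi_\theta$ and $q_\theta$. By (7) and (F1), it is at most $CK^j$ in absolute value. Polarization gives the operator norms.

(ii) Let $I_j(T)$ be the Hermite polynomial of degree $j$ with coefficient tensor $T$, so that $\|I_j(T)\|_2^2\le j!\,\|T\|_F^2$. For a unit vector $\theta=(b,H)$, we have $Q_\theta=I_1(b)+I_2(H)/\sqrt2$. The Hermite product formula gives
$$Q_\theta^2=1+Q_{\theta'}+\Big[I_2(b\otimes b)+\sqrt2\,I_3(b\otimes H)+\tfrac12I_4(H\otimes H)\Big],$$
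where $\theta'=2\sqrt2\,(Hb,H^2)\in\mathsf H$ has norm at most $3$.

Average this identity over $l$ orthonormal eigenvectors $\theta_i$ of $\mathbf v$ with eigenvalues at least $1+\sigma$. The three averaged tensors in the bracket are blocks of $l^{-1}\sum_i\theta_i\otimes\theta_i$, whose Frobenius norm is $l^{-1/2}$. So the averaged bracket has $L^2(q)$ norm at most $\sqrt{20/l}$. Taking expectations under $\pi_0$ and using (7),
$$1+\sigma\le1+3\|\mathbf m\|+CK^2/\sqrt l .$$
This bounds $l$ as claimed. □

*Proof of Proposition 3.* At a critical point, $\mathbf m=0$ and the Hessian of $\ell_\alpha$ is a positive multiple of $\alpha\mathbf v-\mathrm{Id}$. Apply Lemma 4-(ii) with $\sigma=1/\alpha-1$ and $K=1+D_\alpha(q)$. □

**Lemma 5.** *Assume (A1). Suppose that $q\in\mathcal Q$ $\varepsilon_0$-dominates the minimizer $q_\star=q_{\theta_\star}$, where $\varepsilon_0\le e^{-C_0K}$ and $C_0=C_0(\alpha)$ is large enough. Then $\Psi(0)\ge-K$ and $\|\theta_\star\|\le e^{CK}\varepsilon_0^{\alpha/4}$.*

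*Proof.* Let $\tau=e^{-K}$. Since $\ell_\alpha(q_\star)\ge e^{-D}$, Lemma 2 gives $\ell_\alpha(q)\ge\tau$.

Put $u=q_\star/q$, $f=(\bar p/q)^{1-\alpha}$, $T=\varepsilon_0^{-1/2}$ and $f_T=\min(f,T)$. Integrating (1) over the level sets of $f$ gives
$$\mathbb E_q[f_Tu]\le\mathbb E_qf_T+T\varepsilon_0 .$$
Markov's inequality gives $q(f>T)\le1/T$. So by (2) and (1),
$$\mathbb E_q[(f-f_T)u^\alpha]\le q_\star(f>T)^\alpha\le2\varepsilon_0^{\alpha/2}.$$
Let $\varphi(u)=1-\alpha+\alpha u-u^\alpha$, which satisfies $\varphi(u)\ge c\min(1,\ln^2u)$. Since $\mathbb E_q[fu^\alpha]=\ell_\alpha(q_\star)$ and $q_\star$ is optimal,
$$\mathbb E_q[f_T\,\varphi(u)]\le\ell_\alpha(q)-\ell_\alpha(q_\star)+3\varepsilon_0^{\alpha/2}\le3\varepsilon_0^{\alpha/2}.$$

By (2), $\tau/2\le\mathbb E_q[f\mathbb 1_{\{f\ge\tau/2\}}]\le q(f\ge\tau/2)^\alpha$. Markov's inequality now shows that $|\ln u|\le e^{CK}\varepsilon_0^{\alpha/4}$ on a set of $q$-measure at least $\frac12(\tau/2)^{1/\alpha}$. But $\ln u$ is a quadratic polynomial whose $L^2(q)$ norm is at least $\|\theta_\star\|$. The bound follows from (F2). □

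**Lemma 6.** *Assume (A1). There are a number $\varepsilon_0=e^{-CK}$ and a routine of cost at most $e^{CK^5}(d/\delta)^C\varepsilon^{-CK^4}$ that maps any $q\in\mathcal Q$ to a list in $\mathcal Q$. If $q$ $\varepsilon_0$-dominates $q_\star$, then with probability at least $1-\delta$ the list contains $q'$ with $D_\alpha(q')\le D_\star+\varepsilon/2$.*

*Proof.* Let $\sigma=(1-\alpha)/(4\alpha)$, $R=c_1K^{-3}$ and $\varepsilon_1=c_1\varepsilon/K$, where $c_1=c_1(\alpha)$ is small. By Lemma 5, we can choose $\varepsilon_0$ so that $\Psi(0)\ge-K$ and $\|\theta_\star\|\le R$.

Since $\nabla\Psi(\theta_\star)=0$, Lemma 4-(i) gives $\|\mathbf m\|\le CK^2R\le\sigma/6$. So at most $l=\lceil CK^4\rceil$ eigenvalues of $\mathbf v$ reach $1+\sigma$.

**Step 1: isolating the nonconcave directions.** Estimate $\mathbf v$ to within $\sigma/2$ in operator norm. Let $U$ be the span of the top $l$ eigenvectors of the estimate, or all of $\mathsf H$ if $\dim\mathsf H\le l$. As a quadratic form on $U^\perp$, $\mathbf v$ is at most $1+2\sigma$. By (6) and the bound on $\nabla^3\Psi$,
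$$\nabla^2\Psi(\theta)\preceq-\tfrac14\alpha(1-\alpha)\,\mathrm{Id}\quad\text{on }U^\perp,\qquad\text{for }\|\theta\|\le2R.$$

**Step 2: optimizing on slices.** Take the points $u\in U$ with $\|u\|\le R$ on a cubic grid of mesh $\varepsilon_1/\sqrt l$. There are at most $e^{CK^5}\varepsilon^{-CK^4}$ of them.

For each $u$, run projected gradient ascent on $v\mapsto\Psi(u+v)$ over $\{v\in U^\perp:\|v\|\le R\}$, with step size $1/(CK^2)$. The exact iteration is a contraction with factor $1-c/K^2$. With gradient errors at most $\varepsilon_1$, it is within $C\varepsilon_1$ of the slice maximizer after $CK^2\ln(1/\varepsilon_1)$ steps. Return all the final points.

One grid point is within $\varepsilon_1$ of the projection of $\theta_\star$ on $U$. Since $\Psi$ is $CK$-Lipschitz, the corresponding output satisfies
$$\Psi\ge\Psi(\theta_\star)-CK\varepsilon_1\ge\Psi(\theta_\star)-(1-\alpha)\varepsilon/2.$$

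**Step 3: estimation.** The unknown quantities are ratios $\mathbb E_{q_\theta}[fP]/\mathbb E_{q_\theta}f$, where $f=(\bar p/q_\theta)^{1-\alpha}$ and $P$ is a coordinate of $S$ or a product of two coordinates. The denominators are at least $e^{-CK}$. By (F1) and the Cauchy-Schwarz inequality, $\|P\|_{L^{2/\alpha}(q_\theta)}\le C$.

Use fresh draws from $q_\theta$ for each estimate. By Lemma 3, Markov's inequality and a union bound, all estimates have the required accuracy with probability at least $1-\delta$, within the stated cost. The routine uses the same budgets on every input $q$, with the convention $0/0=0$. □

### A.5 Convergence results

*Proof of Theorem 1.* Split $\ell_\alpha(q_\star)$ according to the value of $\bar p/q_\star$. By (2),
$$e^{-(1-\alpha)D_\star}\le\bar p(\mathsf G_M(q_\star))^{1-\alpha}+M^{-\alpha}+M^{-(1-\alpha)}.$$
With $M=(e^K/\delta)^C$, this gives $\bar p(\mathsf G_M(q_\star))\ge(1-\delta/2)e^{-D_\star}$.

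Allow each of the following four stages a failure probability of $\delta e^{-D}/8$.

1. If $y_0\in\mathsf G_M(q_\star)$, Track returns an anchor to which $q_\star$ is $B$-close (Proposition 2).
2. From that anchor, Search finds a Gaussian that $\varepsilon_0$-dominates $q_\star$ (Proposition 1).
3. Refinement produces a candidate with $D_\alpha\le D_\star+\varepsilon/2$ (Lemma 6).
4. We estimate $\ell_\alpha$ for every candidate to within $c\varepsilon e^{-D}$ (Lemma 3). The candidate with the largest estimate then has $D_\alpha\le D_\star+\varepsilon$.

The success probability is at least $(1-\delta/2)e^{-D_\star}-\delta e^{-D}/2\ge(1-\delta)e^{-D_\star}$. Multiplying the list sizes by the costs of the routines gives the cost bound. □

*Proof of Theorem 2.* Let $q_\star=\sum_iw_iq_{\star i}\in\mathcal Q_{\kappa,k}$ be within $\varepsilon/3$ of optimal for the chosen criterion. Set $\zeta=\varepsilon^{C}$ and $M=\lceil k/\zeta\rceil$.

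Call $i$ *visible* if $\bar p(\mathsf G_M(q_{\star i}))\ge1/M$. Run Track with $\delta=1/(2M)$ on each of $\lceil2M\ln(30k)\rceil$ draws. By Proposition 2, each run gives an anchor for a given visible component with probability at least $1/(2M)$. So, with probability at least $29/30$, every visible component is $B$-close to some anchor. Add $\mathcal N(0,I)$ to the anchors.

Form $q_\star'$ from $q_\star$ by replacing each invisible component with $\mathcal N(0,I)$, and by rounding the weights to multiples of $1/M$ with total error at most $\zeta$. An invisible component satisfies $O_1(q_{\star i})\le3/M$, as one sees by splitting according to $\bar p/q_{\star i}$. Since $\min(\bar p,\cdot)$ is subadditive,
$$O_\lambda(q_\star')\ge O_\lambda(q_\star)-3(1+\lambda)\zeta-\lambda\zeta\qquad\text{for all }\lambda.$$

Run Search with accuracy $\zeta$ and failure probability $1/30$, for every $k$-tuple of anchors and every weight vector on the grid. There are at most $M^{Ck}$ such runs. With probability at least $29/30$, some output $q$ $\zeta$-dominates $q_\star'$. Lemma 2-(i) then gives
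$$O_\lambda(q)\ge O_\lambda(q_\star)-5(1+\lambda)\zeta\qquad\text{for all }\lambda.$$
By Lemma 2-(iii), or by taking $\lambda=1$, the mixture $q$ is at most $\varepsilon/3$ worse than $q_\star$ for either criterion.

Finally, estimate the criterion for every candidate to within $\varepsilon/6$, with total failure probability $1/30$, and keep the best. For $\ell_\alpha$, use Lemma 3. For total variation, use $O_1(q)=\mathbb E_q\min(1,\bar p/q)$. □

### A.6 Lower bounds

Let $\phi_x$ be the density of $\mathcal N(x,I)$, and let $b_x=\phi_x\mathbb 1_{\{\|\cdot-x\|\le2\sqrt d\}}$. In both parts we bound the success probability averaged over a random target. Some fixed target then satisfies the same bound.

*Proof of Theorem 3-(i).* By the Varshamov-Gilbert bound, there is $\mathcal X\subset\{\pm10\}^d$ with $|\mathcal X|\ge e^{d/8}$ whose points are at mutual distance at least $10\sqrt d$. Fix a subset $\mathcal X_0$ of size $N=\lceil\ln d\rceil$. Draw $x_\star$ uniformly from $\mathcal X\setminus\mathcal X_0$ and set
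$$p=e^{-D}b_{x_\star}+\frac{1-e^{-D}}N\sum_{x\in\mathcal X_0}b_x .$$

By Lemma 1-(i), (ii) and (2), every Gaussian $q$ satisfies $\int q^\alpha\phi_x^{1-\alpha}\le Cd^{-c}$ for all but at most one $x\in\mathcal X$. Hence, uniformly in $q$,
$$\ell_\alpha(q)=e^{-(1-\alpha)D}\int q^\alpha b_{x_\star}^{1-\alpha}+o(1).$$
It follows that $D_\star=D+o(1)$ and that a successful output determines $x_\star$. By Lemma 1-(i), the minimizers lie in $\mathcal Q_\kappa$ with $\kappa=O(1)$.

With probability $(1-e^{-D})^{n_0}$, no draw comes from $b_{x_\star}$. In that case, until it evaluates $p$ on the support of $b_{x_\star}$, the algorithm behaves as it would with that term removed. Each evaluation tests at most one value of $x_\star$, and so does the output. The conditional success probability is thus at most $(e^{d/10}+1)/(e^{d/8}-N)=o(1)$. □

*Proof of Theorem 3-(ii).* Let $L$ be large, $N=\lceil L^{2/(1-\alpha)}\rceil$, and $d=\lceil L^{C_1}\rceil$ with $C_1=C_1(\alpha)$ large. Draw a uniform unit vector $u$ and an independent $x_0\sim\mathcal N(0,d^2I)$. Set $x_i=x_0+iLu$ and
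$$p=\sum_{i=1}^Nb_{x_i}\mathbb 1_{\mathsf S_i},\qquad\mathsf S_i=\{y:|\langle u,y-x_i\rangle|<L/2\}.$$

**Step 1: the optimum.** We have $N/2\le Z\le N$. The density of $\mathcal N(x_0,I+N^2L^2uu^\top)$ is at least $(c_0/L)\bar p$ for an absolute constant $c_0$. Thus $D_\star\le D$ if we choose $L$ by
$$(c_0/L)^\alpha=e^{-(1-\alpha)D}.$$
A successful $q$ has $\ell_\alpha(q)\ge cL^{-\alpha}$. By (2) and Lemma 1, it is then $L^C$-close to every $\phi_{x_i}$, with $C$ independent of $C_1$. In particular, (A1) holds with $\kappa=L^C$.

**Step 2: the direction stays hidden.** Let $i$ be the index of the term that produced the draw. The law of $(u,i,x_i)$ is within total variation $NL/d$ of a law under which these three variables are independent. We work under the latter.

Consider a reference experiment in which both the draw and the evaluations come from $b_{x_i}$ alone. It is independent of $u$. Since $NL\le\sqrt d$, the true and reference targets both vanish at distance more than $3\sqrt d$ from $x_i$. They also agree on $\mathsf S_i$.

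The two experiments can therefore be coupled to agree, unless the reference draw or one of the $n$ evaluation points lies within $3\sqrt d$ of $x_i$ but outside $\mathsf S_i$. By the spherical cap bound, this has probability at most $2(n+1)e^{-L^2/72}$.

**Step 3: the reference output fails.** Let it be $q=\mathcal N(x_i+\mu,I+\Gamma)$. By Step 1, we may assume $\|\mu\|,\|\Gamma\|_F\le L^C$. Since $q$ is independent of $u$, we have $|\langle u,\mu\rangle|\le1$ and $|u^\top\Gamma u|\le1$, except with probability at most $2L^C/\sqrt d$. When both hold, (2) gives
$$\ell_\alpha(q)\le\bar p(\mathsf S_i)^{1-\alpha}+q(\mathsf S_i^c)^\alpha\le L^{-2}+(2e^{-L^2/64})^\alpha<cL^{-\alpha},$$
so $q$ fails.

The success probability is therefore at most
$$NL/d+2L^C/\sqrt d+2(n+1)e^{-L^2/72}.$$
For $C_1$ and $D$ large and $n\le e^{L}$, this is less than $e^{-D}/2$. Since $L\ge e^{cD}$ and $d,\kappa\le e^{CD}$, the proof is complete. □
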